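# THE TRUNCATED HOSVD ESCAPES LOCAL MINIMA THAT TRAP EXACT THRESHOLDING IN TENSOR SVRG

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tensor stochastic variance reduced gradient (TSVRG) method alternates a corrected gradient step with a rank truncation. The truncation is analyzed as a best approximation, but is often computed by the higher-order singular value decomposition (HOSVD), which is regarded as an inferior substitute.

In this paper, we show that the substitute can be the better algorithm. Consider a rank-one tensor of order $d\ge3$ and side $n$, observed through $m$ Gaussian measurements with $n^{d/2}\ll m\ll n^{d-1}$. We construct a spurious local minimizer and determine, up to logarithmic factors, the step size needed to leave it. The best approximation needs $\sqrt{n/m}$, while the HOSVD needs only $n/m$. Between these values, from the same starting point and with the same data and indices, the exact version is trapped forever and the HOSVD version converges linearly to the true tensor. For arbitrary Tucker rank, we prove that steps above $n/m$, up to the same factors, make every nondegenerate spurious fixed point of the HOSVD version linearly unstable in the mean.

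*Mathematics subject classification:* 15A69, 60B20, 65K10, 90C26.

*Key words:* Tensor recovery, Stochastic variance reduced gradient, HOSVD, Local minima.

## 1. Introduction

Low-rank tensor recovery seeks a tensor $X^*$ of order $d$ and side $n$ from $m\ll n^d$ measurements $y_j=\langle A_j,X^*\rangle$. A standard model is

$$\min_X\ F(X):=\frac1{2m}\sum_{j=1}^m(\langle A_j,X\rangle-y_j)^2\quad\text{s.t.}\quad \operatorname{rank}(X)\le r.\tag{1.1}$$

Tensor iterative hard thresholding (TIHT) [16] treats (1.1) by truncating the rank after each gradient step. The variance reduced gradient of [10] was combined with truncation for matrices in [9], and for tensors by Li, Xu, Lu, Han and Shen [13]. They report that their method, TSVRG, escapes local minima, and they attribute this to variance reduction.

The convergence proof in [13] concerns steps of order one and treats the truncation as a best approximation. The algorithm, however, has two versions. The CP version calls for a best approximation, while the Tucker version uses the HOSVD, which is not one. At rank one the two constraints coincide, so both versions solve the same problem. *Do they escape the same local minima?* The question matters for small steps, which are common in SVRG. For example, the Barzilai–Borwein rule of [18] divides the step by the length of the inner loop.

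Existing theory counts inexact truncation as a loss. The analysis in [16] assumes that it is nearly optimal, and [3] gives conditions under which approximate projections retain the guarantees of exact ones. The worst-case error of the HOSVD is $\sqrt d$ times the optimum [8], although the two agree to first order near the constraint manifold [12]. The work closest to ours is that of Liu and Barber [14]. They show that shrinkage improves on exact thresholding for vectors and matrices, as measured by the worst-case overestimation of sparsity or rank that is required. We know of no earlier result in which the HOSVD achieves recovery where the exact projection fails.

In this paper, we prove such a separation at the true rank, for Gaussian measurements. Up to logarithmic factors, Theorem 3.1 gives the following behavior near one spurious local minimizer.

| Step size | Best approximation | Truncated HOSVD |
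|---|---|---|
| $\eta\ll n/m$ | trapped forever | trapped forever |
| $n/m\ll\eta\ll\sqrt{n/m}$ | **trapped forever** | **converges linearly to $X^*$** |
| $\eta\gg\sqrt{n/m}$ | leaves in one step | leaves in one step |

Within the range considered, the thresholds do not depend on the block size, the inner loop length or the indices. They are the same for TIHT, so the escape is due to the truncation and not to variance reduction.

The mechanism is as follows. The HOSVD of $X+\eta R$ uses Gram matrices that contain the second-order term $\eta^2RR^\top$. At the spurious minimizer, $X$ has norm of order $\delta=\sqrt{n/m}$, and $R$ is $X^*$ plus noise. The second-order term acts like Oja's iteration [15] on the unfoldings. It amplifies the true factors at rate $\eta^2/\delta^2$, while the minimum pulls back at rate $\eta$.

Our proof draws on several earlier ideas. The scale $n^{d/2}$ comes from unfolding methods [17] and is familiar from recovery with spectral initialization [19]. Uninformative local optima are known in the spiked tensor model [5]. We compare the iterates with a sequence independent of the signal, in the spirit of [6], and we use the asymptotic spectral norm of a Gaussian tensor [4, 7].

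Section 2 states the algorithm. Section 3 proves the results in the table, Section 4 treats arbitrary Tucker rank, and Section 5 concludes.

## 2. TSVRG with Two Thresholding Operators

We fix $d\ge3$ and $r$, and let $n\to\infty$. Constants $c,C>0$ depend only on $d$ and $r$ unless stated otherwise. "With high probability" means with probability tending to one. Put

$$\delta=\sqrt{n/m},\qquad L=(\log n)^{d+1},\qquad \varepsilon=(\log n)^{-2}.$$

Let $\mathbb V=\mathbb R^{n\times\cdots\times n}$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. The spectral norm $\|T\|_\sigma$ is the maximum of $\langle T,u_1\circ\cdots\circ u_d\rangle$ over unit vectors. The mode-$k$ unfolding is $T^{(k)}$, and $P_u^\perp=I-uu^\top$. A subscript $-k$ denotes the product over all modes except $k$, which is the Kronecker product for vectors.

Let $\Gamma_k(S,T)$ be the traceless symmetric part of $S^{(k)}T^{(k)\top}$. We say that a tensor has *low rank* if its Tucker rank is bounded by a constant. For such $S$, the Tucker decomposition gives

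$$|\langle S,T\rangle|+\|\Gamma_k(S,T)\|\le C|S|\,\|T\|_\sigma.\tag{2.1}$$

The $A_j$ have independent standard Gaussian entries and are divided into $M$ blocks $I_l$ of size $b=m/M$. Define

$$H_l=\frac1b\sum_{j\in I_l}\langle A_j,\cdot\rangle A_j,\qquad H=\frac1M\sum_lH_l,\qquad E_l=H_l-I,\qquad E=H-I.$$

Then $F$ is the average of the functions $f_l(X)=\frac12\langle X-X^*,H_l(X-X^*)\rangle$.

The *exact operator* returns any nearest tensor of Tucker rank at most $(r,\dots,r)$. The *HOSVD operator* returns $Y\times_1P_1\cdots\times_dP_d$, where $P_k$ projects onto the $r$ leading left singular vectors of $Y^{(k)}$.

> **Algorithm 2.1: TSVRG [13].**
>
> **Input:** $X_0$, step $\eta\in(0,1]$, inner loop length $N$, thresholding operator $\mathcal H$.
>
> **For** $t=0,1,\dots$:
> 1. Set the snapshot $\tilde X_t=X_{N\lfloor t/N\rfloor}$ and select $l_t\in\{1,\dots,M\}$.
> 2. Set $R_t=-\big(\nabla f_{l_t}(X_t)-\nabla f_{l_t}(\tilde X_t)+\nabla F(\tilde X_t)\big)$.
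> 3. Set $X_{t+1}=\mathcal H(X_t+\eta R_t)$.

The choice $N=1$ gives TIHT. Direct computation shows that

$$R_t=X^*-X_t+E(X^*-\tilde X_t)+E_{l_t}(\tilde X_t-X_t).\tag{2.2}$$

## 3. Escape Analysis for TSVRG

In this section $r=1$ and $X^*=a_1\circ\cdots\circ a_d$ with unit factors. The indices form any sequence independent of the measurements, and we condition on them. We assume

$$Ln^{d/2}\le b\le m\le n^{d-1}/L,\qquad N\eta\le n^{1/4}.\tag{3.1}$$

In particular,

$$\sqrt L\,n^{-(d-2)/2}\le\delta\le\sqrt{n/b}\le n^{-1/4}L^{-1/2}.\tag{3.2}$$

By orthogonal invariance, we may take the $a_k$ independent and uniform on the sphere. We generate the data as follows. Let $\hat A_j$ be independent standard Gaussian vectors in $\mathbb V\oplus\mathbb R\mathsf e$, independent of the $a_k$, and let $\pi$ project onto $\mathbb V$. The map

$$JX=X+\langle X,X^*\rangle(\mathsf e-X^*)$$

is an isometry with $JX^*=\mathsf e$. Thus $A_j=J^\top\hat A_j$ has the required law. Define $\hat E_l$ and $\hat E$ from the $\hat A_j$ as in Section 2, so that $E_l=J^\top\hat E_lJ$.

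The *null problem* has the following objective and search direction:

$$F^0(X)=\tfrac12\langle X-\mathsf e,(I+\hat E)(X-\mathsf e)\rangle,\qquad V_l=-X+\pi\big[\hat E(\mathsf e-\tilde X)+\hat E_l(\tilde X-X)\big].$$

It is independent of $a_1,\dots,a_d$.

### 3.1. Preliminary estimates

**Lemma 3.1.** *With high probability, for all $i,l,k$ and all unit $S,T$ such that $\pi S,\pi T$ have low rank,*

$$|\langle S,\hat ET\rangle|\le C\delta,\qquad |\langle S,\hat E_lT\rangle|\le C\sqrt{n/b},\qquad \|\Gamma_k(\pi\hat E_iS,\pi\hat E_lT)\|\le C/L.$$

*The same bounds hold for $E,E_l$ on $\mathbb V$. Only $b\ge Ln^{d/2}$ and $M\le n^d$ are needed.*

*Proof.* By bilinearity, it suffices to treat $S,T$ that equal $\mathsf e$ or are outer products of unit vectors. By multilinearity, these vectors may be taken from a fixed net of size $e^{Cn}$. It therefore suffices to treat fixed $S,T,i,l$ with failure probability $e^{-C'n}$, for any prescribed $C'$. The first two bounds then follow from Bernstein's inequality.

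For the third, polarization reduces the problem to $\Gamma_k(W,W)$ with $W=\pi(\hat E_iS\pm\hat E_lT)$. Put $\xi=(\langle\hat A_j,T\rangle)_{j\in I_l}$. In distribution,

$$\hat E_lT=\frac{|\xi|}bG+\Big(\frac{|\xi|^2}b-1-\frac{|\xi|}b\langle G,T\rangle\Big)T,$$

where $G$ is standard Gaussian and independent of $\xi$. Apply this to the normalization of $S\pm T$ if $i=l$, and to the two independent blocks otherwise. We obtain $W=\nu G'+W'$, where $G'$ is a standard Gaussian tensor and $W'$ has low rank. With the required probability,

$$\nu\le Cb^{-1/2},\quad |W'|\le C\sqrt{n/b},\quad \|G'\|_\sigma\le C\sqrt n,\quad \|G'^{(k)}G'^{(k)\top}-n^{d-1}I\|\le Cn^{d/2}.$$

Now (2.1) gives $\|\Gamma_k(W,W)\|\le Cn^{d/2}/b$. Finally, $(E_l)_l$ has the law of $(\pi\hat E_l|_{\mathbb V})_l$. □

By averaging, the third bound also holds with $\hat E$ in either argument. Put $Z_0=\pi\hat E\mathsf e$ and $\hat\lambda=\|Z_0\|_\sigma$. Let $\hat u=(\hat u_1,\dots,\hat u_d)$ maximize $\langle Z_0,u_1\circ\cdots\circ u_d\rangle$ on the product of unit spheres.

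**Lemma 3.2.** *With high probability, $\hat\lambda\asymp\delta$ and the Riemannian Hessian of this function at $\hat u$ is at most $-c\delta I$.*

*Proof.* We have $Z_0=(|y|/m)G$, where $G$ is a standard Gaussian tensor and $|y|^2/m\to1$. Let $\mu$ be the semicircle law on $[-z_\infty,z_\infty]$, where $z_\infty=2\sqrt{d-1}$, and put

$$\Sigma(z)=\frac d2-\frac{z^2}2+d\int\log|z-x|\,d\mu(x).$$

This function has a unique positive zero $z_*$, and $z_*>z_\infty$ [7, Lemma 2.7]. Moreover, $\|G\|_\sigma/\sqrt n\to z_*$ in probability. The upper bound is [7, Theorem 1.1], and the matching lower bound is [4, Corollary 2.11].

We use the Kac–Rice method as in [1, 7]. At a fixed point $u$, the value $G(u)$ and the gradient are independent standard Gaussians. The Hessian is $\sqrt nB-G(u)I$, with $B$ independent of both. The symmetric matrix $B$ has $d$ zero diagonal blocks of size $n-1$, and its other entries are independent $N(0,1/n)$ up to symmetry. Its spectral distribution tends to $\mu$, and $\mathbb E\|B\|\le z_\infty+o(1)$ [7].

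Put $\tau=(z_*-z_\infty)/3$. By Gaussian concentration, the event $\mathcal E=\{\|B\|>z_\infty+\tau\}$ has probability at most $e^{-cn}$. The quantity $\operatorname{tr}\log\max(|z-B|,\tau)$ is an $O(1)$-Lipschitz function of the underlying standard Gaussians. Hence, uniformly for $|z-z_*|\le\tau$,

$$\mathbb E\det(z-B)^2\le\exp\Big(2dn\int\log|z-x|\,d\mu(x)+o(n)\Big).$$

Count the critical points with $|G(u)/\sqrt n-z_*|\le\tau'\le\tau$ at which $\mathcal E$ holds. By the Kac–Rice formula [2, Chapter 6] and Cauchy–Schwarz, their expected number is at most

$$e^{dn/2+o(n)}\int_{|z-z_*|\le\tau'}e^{-nz^2/2}\,\mathbb E\big[|\det(z-B)|1_{\mathcal E}\big]dz\le\exp\Big(n\max_{|z-z_*|\le\tau'}\Sigma(z)-\frac{cn}2+o(n)\Big).$$

This tends to zero for a small fixed $\tau'$. Thus the Hessian of $G$ at its maximizer is at most $-\tau\sqrt nI$ with high probability. □

From now on we work on the events of these two lemmas. For a unit vector $u$ and a small symmetric matrix $K$, let $\phi(u,K)$ be the leading unit eigenvector of $uu^\top+K$, with its sign chosen so that it is close to $u$.

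**Lemma 3.3.** *If $\kappa=\|K\|+\|S\|\le c$, then $\phi(u,K)=u+P_u^\perp Ku+\psi(u,K)$, where $|\psi|+\|\partial_u\psi\|\le C\|K\|^2$ and $\|\partial_K\psi\|\le C\|K\|$. Moreover, for symmetric $S$,*

$$\phi(u,K+S)=\phi(u,K)+P_u^\perp S\phi(u,K)+O\big(\kappa|S\phi(u,K)|\big).\tag{3.3}$$

*Proof.* We have $\phi=\Pi u/|\Pi u|$, where $\Pi$ is the Riesz projection for the circle $|z-1|=1/2$. Its derivatives of each order are therefore bounded independently of $n$. Taylor's theorem in $K$ gives the first assertion.

Put $w=\phi(u,K)$ and $w'=\phi(u,K+S)$, and let $\vartheta=1+O(\kappa)$ be the eigenvalue of $w'$. Then

$$(\vartheta-uu^\top-K)P_w^\perp w'=P_w^\perp Sw'.$$

On $w^\perp$, the matrix on the left is $I+O(\kappa)$. Thus $w'-w=P_w^\perp Sw'+O(\kappa|Sw'|)$. This implies $Sw'=Sw+O(\kappa|Sw|)$. Since $|w-u|=O(\kappa)$, (3.3) follows. □

Write a rank-one tensor as $X=\lambda U$, with $\lambda>0$ and $U=u_1\circ\cdots\circ u_d$ a product of unit vectors. Put

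$$s=\eta/\lambda,\qquad \alpha_k=\langle a_k,u_k\rangle.$$

A prime denotes the next iterate. Multiples of the identity do not affect eigenvectors, so the HOSVD of $X+\eta R$ is

$$u_k'=\phi(u_k,K_k(R)),\qquad \lambda'=\lambda\langle U+sR,U'\rangle,\tag{3.4}$$

where

$$K_k(R)=s(u_kz_k^\top+z_ku_k^\top)+s^2\Gamma_k(R,R),\qquad z_k=R^{(k)}u_{-k}.$$

In particular, if $\|R\|_\sigma\le\tau$, $\max_k\|\Gamma_k(R,R)\|\le\tau^2$ and $s\tau\le c$, then

$$u_k'=u_k+sP_{u_k}^\perp z_k+O(s^2\tau^2),\qquad \lambda'/\lambda=1+s\langle R,U\rangle+O(s^2\tau^2).\tag{3.5}$$

### 3.2. One step near the spurious minimum

We use the coordinates $x=(\log\lambda,u_1,\dots,u_d)$. Let $\hat x=(\log\hat\lambda,\hat u)$, and let $\mathbb D$ consist of the coordinate vectors within a small constant distance $c_0$ of $\hat x$. On $\mathbb D$ we have $|X-X'|\asymp\delta|x-x'|$. Define

$$v(x)=\Big(\lambda^{-1}\langle Z_0,U\rangle-1,\ \big(\lambda^{-1}P_{u_k}^\perp Z_0^{(k)}u_{-k}\big)_{k\le d}\Big),\qquad \chi=\eta+\frac{\eta^2}{\delta^2L}.$$

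**Lemma 3.4.** *Let $\eta\le\delta/L$. For $x,\tilde x\in\mathbb D$, write the HOSVD step of the null problem as $x+h_l(x,\tilde x)$. Then $h_l-\eta v$ has norm and Lipschitz constant $O((\eta+s^2)/L)$. In particular, $h_l$ has norm and Lipschitz constant $O(\chi)$.*

*Proof.* Every bound in this proof holds for both the norm and the Lipschitz constant. By Lemma 3.1, $V_l=Z_0-X+W$, where $W=O(\delta/L)$ in spectral norm, and $\Gamma_k(V_l,V_l)=O(1/L)$. Hence $K_k(V_l)=O(\chi)$, and

$$P_{u_k}^\perp K_k(V_l)u_k=\eta v_k(x)+O((\eta+s^2)/L).$$

The remainder in Lemma 3.3 is $O(\chi^2)$, which is absorbed because $\chi=O(1/L)$. Finally, $\langle u_k,u_k'\rangle=1-|u_k'-u_k|^2/2$, so (3.4) gives $\log(\lambda'/\lambda)=s\langle V_l,U\rangle+O(\chi^2)$. □

We measure the correlation of a null step with the signal by

$$\zeta_l(x,\tilde x)=\max_k\Big(\chi^{-1}|\langle a_k,h_{l,k}\rangle|+\delta^{-1}|\langle V_l^{(k)}a_{-k},u_k+h_{l,k}\rangle|\Big).$$

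This function is $O(1)$-Lipschitz. After conditioning, each term is the inner product of one uniform vector $a_j$ with a bounded vector. Consider any set of at most $n^C$ points of $\mathbb D$ determined by the null problem. Concentration on the sphere shows that, with high probability,

$$\max_k|\alpha_k(x)|+\max_l\zeta_l(x,\tilde x)\le C\sqrt{\log n/n}\quad\text{for all }x,\tilde x\text{ in that set.}\tag{3.6}$$

**Lemma 3.5.** *Let $\eta\le\delta/L$ and $x,\tilde x\in\mathbb D$. Suppose that all $|\alpha_k(x)|,|\alpha_k(\tilde x)|$ are at most $\rho\le1$, and that $\zeta_l(x,\tilde x)\le C\rho\sqrt{\log n}$. Put*

$$q_k=s\alpha_{-k}+s^2\alpha_k,\qquad \Theta=s\rho^{d-1}+s^2\rho.$$

*Then the HOSVD step of the true problem satisfies*

$$u_k'=u_k+h_{l,k}+q_k(a_k-\alpha_ku_k)+O(\varepsilon\Theta),\tag{3.7}$$

$$|x'-x-h_l|\le C\sum_k|q_k|+C(\varepsilon+\rho)\Theta.\tag{3.8}$$

*Proof.* Substitution of $E_l=J^\top\hat E_lJ$ in (2.2) gives $R=\kappa X^*+V$, where $\kappa=1+O(\delta)$ and

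$$V=-X+\pi\big[\hat E(\mathsf e-J\tilde X)+\hat E_l(J\tilde X-JX)\big].$$

The differences $JX-X$ and $J\tilde X-\tilde X$ are multiples of $\mathsf e-X^*$ of norm $O(\delta\rho^d)$. By Lemmas 3.1 and 3.3,

$$w:=\phi(u_k,K_k(V))=u_k+h_{l,k}+O(\varepsilon\Theta).$$

Put $g=V^{(k)}a_{-k}$, so that $|g|\le C\delta$. Then $K_k(R)=K_k(V)+S$ up to a multiple of the identity, where

$$S=s\kappa\alpha_{-k}(u_ka_k^\top+a_ku_k^\top)+s^2\kappa^2a_ka_k^\top+s^2\kappa(a_kg^\top+ga_k^\top).$$

Since $\chi+\delta=O(1/L)$, the hypothesis on $\zeta_l$ gives

$$\langle a_k,w\rangle=\alpha_k+O(\varepsilon\rho),\qquad \langle g,w\rangle=O(\varepsilon\rho),\qquad \langle u_k,w\rangle=1+O(\varepsilon).$$

Hence $|Sw|\le C\Theta$ and $P_{u_k}^\perp Sw=q_kP_{u_k}^\perp a_k+O(\varepsilon\Theta)$. As $\|K_k(V)\|+\|S\|=O(1/L)$, (3.3) proves (3.7).

For the scale, $\lambda'/\lambda=\langle U+sV,U'\rangle+s\kappa\prod_k\alpha_k'$. The last term is $O(s\rho^d)=O(\rho\Theta)$. By (3.7), the first differs from its null counterpart by $O(\sum_k|q_k|+\varepsilon\Theta)$. This proves (3.8). □

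### 3.3. Trapping and escape

Up to a constant,

$$F^0=\tfrac12\lambda^2-\lambda\langle Z_0,U\rangle+\tfrac12\lambda^2\langle U,\hat EU\rangle.$$

By Lemma 3.2, the sum of the first two terms is critical at $\hat x$, with Hessian at least $c\delta^2I$. Its third derivatives on $\mathbb D$ are $O(\delta^2)$. The last term and its first three derivatives are $O(\delta^3)$. For small $c_0$, therefore, $F^0$ has a minimizer $x^\dagger$ in $\mathbb D$ with $|x^\dagger-\hat x|=O(\delta)$, and

$$F^0(x)\ge F^0(x^\dagger)+c_1\delta^2|x-x^\dagger|^2\qquad(x\in\mathbb D).\tag{3.9}$$

Put $\omega=(n\log n)^{-1/2}$ and define

$$\Omega=\big\{x:\ |x-x^\dagger|<\omega,\quad F(x)<F^0(x^\dagger)+c_1\delta^2\omega^2/2\big\}.$$

We identify $\Omega$ with the corresponding relatively open set of rank-one tensors. It does not depend on $\eta$, $N$ or the indices.

**Lemma 3.6.** *With high probability, $\Omega$ contains a local minimizer of (1.1). If $\eta\le\delta/L$, the exact version of Algorithm 2.1 started in $\Omega$ never leaves $\Omega$.*

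*Proof.* Since $F(X)=F^0(JX)$, Lemma 3.1 gives $|F-F^0|\le C\delta\prod_k|\alpha_k|$ on $\mathbb D$. The point $x^\dagger$ is independent of the $a_k$, so with high probability all $|\alpha_k(x^\dagger)|\le n^{-1/2}\log\log n$. By (3.2),

$$\delta\,(n^{-1/2}\log\log n)^d=o(\delta^2\omega^2).\tag{3.10}$$

Thus $|F-F^0|=o(\delta^2\omega^2)$ on the ball $|x-x^\dagger|\le\omega$. By (3.9), a minimizer of $F$ on that ball lies in $\Omega$, and is a local minimizer.

Suppose that $X_0,\dots,X_t\in\Omega$, and put $D_j=X_{j+1}-X_j$. Comparing the best approximation with $X_j$ gives $|D_j|^2\le2\eta\langle R_j,D_j\rangle$. Hence $|D_j|\le C\eta=o(\delta)$, and $x_{t+1}\in\mathbb D$. We also have $\nabla F(X_j)=-R_j+(E-E_{l_j})(X_j-\tilde X_j)$. If the current inner loop began at $t_0$, it follows that

$$F(X_{j+1})-F(X_j)\le-\Big(\frac1{2\eta}-1\Big)|D_j|^2+C\sqrt{n/b}\,|D_j|\sum_{i=t_0}^{j-1}|D_i|.$$

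Sum over $t_0\le j\le t$ and use $N\sqrt{n/b}=o(1/\eta)$. This yields

$$F(X_{t+1})\le F(\tilde X_t)-|D_t|^2/(4\eta).$$

Each $\alpha_k$ changes by at most $C|D_t|/\delta=o(1)$ in the last step. By (3.10),

$$F^0(X_{t+1})\le F(X_{t+1})+C|D_t|^2/\delta+o(\delta^2\omega^2)\le F(\tilde X_t)+o(\delta^2\omega^2).$$

Now (3.9) gives $|x_{t+1}-x^\dagger|<\omega$. Together with $F(X_{t+1})\le F(\tilde X_t)$, this proves $X_{t+1}\in\Omega$. □

**Lemma 3.7.** *Let $L\delta^2\le\eta\le\delta/L$. With high probability, for every $X_0\in\Omega$ there is a time $T\le1/\eta$ with the following property. The HOSVD iterates lie in $\mathbb D$ up to time $T$, and, after changing the signs of an even number of the $a_k$, all $\alpha_{k,T}\ge1/(2\log n)$.*

*Proof.* **Step 1: comparison with the null problem.** Put $T_0=\lceil4(\hat\lambda/\eta)^2\log n\rceil=o(1/\eta)$. Let $x_t^0$ be the null HOSVD trajectory from $x^\dagger$, with the same indices. Here $\chi=O(s^2/L)$, so this trajectory moves by $O(\chi T_0)=o(1)$ up to time $T_0$. Since $T_0\le n^C$, (3.6) holds along it. Define

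$$\rho_t=n^{-1/2}+\max_{j\le t}\big(|x_j-x_j^0|+\max_k|\alpha_{k,j}|\big).$$

While $t\le T_0$ and $\rho_t=O(1/\log n)$, we have $x_t\in\mathbb D$ and $s_t=(1+o(1))\eta/\hat\lambda$. Lipschitz continuity gives $\zeta_{l_t}(x_t,\tilde x_t)\le C\rho_t\sqrt{\log n}$. In particular, $|\langle a_k,h_{l_t,k}\rangle|=O(\varepsilon s^2\rho)$. Lemmas 3.4 and 3.5 now yield

$$\alpha_k'=\alpha_k+s\alpha_{-k}+s^2\alpha_k+O(\varepsilon\Theta),\tag{3.11}$$

$$\rho'\le\rho+C\sum_k|q_k|+o(\Theta).\tag{3.12}$$

The variables $\sqrt n\,\alpha_k(x^\dagger)$ tend in law to independent standard Gaussians, and $\omega=o(n^{-1/2})$. Relabel the modes so that $|\alpha_d(x^\dagger)|$ is smallest, and change signs in pairs. With probability arbitrarily close to one for a large constant $C_0\ge1$, every point of $\Omega$ then satisfies

$$\alpha_k>0,\quad \alpha_k^2-\alpha_d^2\ge\frac1{C_0n}\quad(k<d),\qquad \max_k\alpha_k^2\le\frac{C_0}n.$$

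The conclusion of the lemma does not involve $C_0$, so we may fix it. Note that $\alpha_d$ may be negative, in which case the first-order term initially opposes the escape.

**Step 2: a common growth scale.** Write $z_+,z_-$ for positive and negative parts. Put $p=\prod_k\alpha_k$ and $w_k=\alpha_k^2-(\alpha_d)_-^2$ for $k\le d$. Define

$$\beta_0=n^{-1/2},\qquad \beta'^2=(1+2s^2)\beta^2+2sp_+,$$

$$\theta=s\beta^{d-2}+s^2,\qquad B_t=\beta_0+\sum_{j<t}\theta_j\beta_j.$$

Let $T$ be the first time at which $\beta_T\ge1/\log n$, or $T_0$ if that is earlier. We claim that, for a constant $C_1$ depending on $C_0$ and for all $t\le T$,

$$\alpha_k>0,\quad w_k\ge\frac{\beta^2}{2C_0}\quad(k<d),\qquad \max_k\alpha_k^2\le2C_0\beta^2,\tag{3.13}$$

$$\rho_t\le C_1\beta_t,\qquad B_t\le C_1\beta_t.\tag{3.14}$$

These hold at $t=0$. Assume them through time $t<T$. Then $\Theta=O(\theta\beta)$ and $\theta=O(\varepsilon)$, where implicit constants may now depend on $C_0,C_1$. Since $B_{j+1}\ge(1+\theta_j/C_1)B_j$ and $B_{t+1}\le1$, we have $\sum_{j\le t}\theta_j=O(\log n)$.

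The function $z\mapsto z_-^2$ has a Lipschitz derivative, and $p$ has the sign of $\alpha_d$. Therefore (3.11) gives, for all $k\le d$,

$$w_k'=(1+2s^2)w_k+2sp_++O(\varepsilon\theta\beta^2),\tag{3.15}$$

$$\alpha_k'^2\le(1+2s^2)\alpha_k^2+2sp_++O(\varepsilon\theta\beta^2).$$

Compare these with the recursion for $\beta^2$. In one step, $\min(w_k/\beta^2,1)$ falls by at most $O(\varepsilon\theta)$, and $\max(\alpha_k^2/\beta^2,1)$ rises by at most that amount. The total is $O(\varepsilon\log n)=o(1)$. Each $\alpha_k$ changes by $o(\beta)$ in one step, so those with $k<d$ keep their signs. This proves (3.13) at time $t+1$.

Since $\beta'\ge(1+s^2/2)\beta$, we have $\sum_{j\le t}s_j^2\beta_j\le2\beta_{t+1}$. Summing (3.11) for $k=d$ gives

$$\sum_{j\le t}s_j\alpha_{-d,j}\le|\alpha_{d,t+1}|+|\alpha_{d,0}|+\sum_{j\le t}s_j^2|\alpha_{d,j}|+o(B_{t+1}).$$

By (3.13), $\alpha_{-d}\ge(2C_0)^{-(d-1)/2}\beta^{d-1}$. Hence $B_{t+1}\le C(C_0)\beta_{t+1}$. Also $|q_k|\le C(C_0)\theta\beta$, so summing (3.12) gives $\rho_{t+1}\le C(C_0)\beta_{t+1}$. For large $n$ these constants do not depend on $C_1$, which enters only through the $o(\cdot)$ terms. Choosing $C_1$ larger than them completes the induction.

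**Step 3: all overlaps become positive.** The bound $\beta'\ge(1+s^2/2)\beta$ forces $T<T_0$. Let $T'$ be the last time before $T$ with $\beta_{T'}\le\beta_T/2$. Since $\beta'=(1+o(1))\beta$, we have $\beta\ge\beta_T/3$ on $[T',T]$. By (3.14), $\sum_{T'\le j<T}\theta_j\le3C_1$.

On this interval $s^2/\theta\le s\beta^{2-d}=o(1)$, so $\sum_{T'\le j<T}s_j^2=o(1)$. Subtracting the recursion for $\beta^2$ from (3.15), we find that $w_k-\beta^2$ changes by $o(\beta_T^2)$ between $T'$ and $T$. As $w_{k,T'}\ge0$,

$$w_{k,T}\ge(3/4-o(1))\beta_T^2\qquad(k\le d).$$

Since $w_d=(\alpha_d)_+^2$, the conclusion follows. □

**Theorem 3.1.** *Assume (3.1). With high probability, $\Omega$ contains a local minimizer $\bar X$ of (1.1) with $|\bar X|\asymp\delta$ and $\langle\bar X,X^*\rangle=o(|\bar X|)$, and the following statements hold for every $X_0\in\Omega$.*

*(i) If $\eta\le\delta/L$, the exact version satisfies $X_t\in\Omega$ for all $t$. In particular, $|X_t-X^*|=1-o(1)$ for all $t$.*

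*(ii) If $\eta\le\delta^2/L$, the HOSVD version satisfies $\sup_t|X_t-\bar X|=o(|\bar X|)$.*

*(iii) If $L\delta^2\le\eta\le\delta/L$, the HOSVD version converges to $X^*$. There is $j_0\le1+C(\log n)^d/(N\eta)$ such that*

$$|X_{jN}-X^*|\le\Big(\frac{1+(1-\eta)^N}2\Big)^{j-j_0}\qquad(j\ge j_0).$$

*(iv) If $\eta\ge L\delta$, both versions satisfy $|X_1/\eta-X^*|=o(1)$.*

*Proof.* The properties of $\bar X$ and statement (i) follow from Lemma 3.6 and its proof.

**(ii)** We have $v(\hat x)=0$. By Lemma 3.2, the derivative of $v$ on the tangent space at $\hat x$ is at most $-cI$. The second derivatives of $v$ are bounded, and a chord $x-z$ of $\mathbb D$ has normal component $O(c_0|x-z|)$ at $\hat x$. Thus, for small $c_0$,

$$\langle v(x)-v(z),x-z\rangle\le-c|x-z|^2\qquad(x,z\in\mathbb D).$$

Here $s^2=O(\eta/L)$, so Lemma 3.4 gives

$$|x+h_l(x,\tilde x)-z-h_l(z,\tilde z)|\le(1-c\eta)|x-z|+\frac{C\eta}L|\tilde x-\tilde z|.\tag{3.16}$$

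The map $x\mapsto x+h_l(x,x)$ does not depend on $l$, and moves $\hat x$ by $O(\eta/L)$. It is therefore a contraction of $\mathbb D$ into itself, with a fixed point $x^\infty$ within $O(1/L)$ of $\hat x$.

By (3.16), the null trajectory $x_t^0$ from $x^\dagger$ stays within $O(1/L)$ of $x^\infty$. It is within $1/n$ of $x^\infty$ after $O((N+1/\eta)\log n)$ steps, and remains so. Its length up to that time is $O(n^{1/4}\log n)$. The entire trajectory can thus be covered by $n^2$ balls of radius $1/n$. By Lipschitz continuity, (3.6) holds along it for all time.

Take $\rho=C_2\sqrt{\log n/n}$ with $C_2$ large, and suppose that $|x_j-x_j^0|\le\rho/2$ for $j\le t$. This holds for $t=0$. Lemma 3.5 applies, and $\Theta=o(\eta\rho)$, because $s^2=o(\eta)$ and (3.2) gives $\rho^{d-2}=o(\delta)$. By (3.8) and (3.16),

$$|x_{t+1}-x_{t+1}^0|\le(1-c\eta)\rho/2+o(\eta\rho)\le\rho/2.$$

Hence $\sup_t|x_t-\hat x|=o(1)$, which proves (ii).

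**(iii)** Start at the time $T$ of Lemma 3.7, and put $\gamma=1/(2\log n)$. While $\hat\lambda/2\le\lambda\le2$ and the snapshot has norm at most $2$, we have $s=O(1/L)$. Then (2.2) and (3.5) give

$$\alpha_k'=\alpha_k+s\big[(1-\alpha_k^2)\alpha_{-k}+O(1/L)\big],\qquad \lambda'=(1-\eta)\lambda+\eta\Big[\prod_k\alpha_k+O(1/L)\Big].$$

Since $\delta+1/L=o(\gamma^d)$, the conditions $\alpha_k\ge\gamma$ and $\hat\lambda/2\le\lambda\le2$ are preserved. If $1-\alpha_k^2\ge\gamma$, then $\alpha_k$ increases by at least $\eta\gamma^d/4$. Otherwise it falls by at most $O(L^{-2})$.

After $O(\eta^{-1}\gamma^{-d})$ steps, therefore, every $\alpha_k$ is $1-o(1)$ for all later times. After another $O(\eta^{-1}\log n)$ steps, the same is true of $\lambda$. Let $j_0N$ be the next snapshot time.

For $t\ge j_0N$, put $\Delta=\max(|X_t-X^*|,|\tilde X_t-X^*|)=o(1)$. Let $\Pi_t$ be the orthogonal projection onto the tangent space of the rank-one tensors at $X_t$. Formula (3.5) with $\tau=C\Delta$ reads

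$$X_{t+1}=X_t+\eta\Pi_tR_t+O(\eta^2\Delta^2).$$

Every term of $(I-\Pi_t)X^*$ contains at least two factors $P_{u_k}^\perp a_k$, so its norm is $O(\Delta^2)$. The last two terms of (2.2) have projection $O(\Delta\sqrt{n/b})$. Consequently,

$$|X_{t+1}-X^*|\le(1-\eta)|X_t-X^*|+\eta\Delta/2.$$

By induction, the error after $i$ steps of an inner loop is at most $(1+(1-\eta)^i)/2$ times the error of its snapshot. This proves (iii).

**(iv)** We have $X_0+\eta R_0=\eta(X^*+W)$, where $W=(\eta^{-1}-1)X_0+E(X^*-X_0)$. Both $\|W\|_\sigma$ and $\|\Gamma_k(W,W)\|$ are $O(1/L)$. For the HOSVD, apply (3.5) at $X^*$ with $s=1$. For the exact operator, a unit rank-one maximizer $U$ of $\langle X^*+W,U\rangle$ satisfies $\langle X^*,U\rangle\ge1-O(1/L)$, and the maximum is $1+O(1/L)$. □

For example, take $d=3$ and $m\asymp n^{7/4}$. The two versions then have opposite outcomes for $\eta=n^{-a}$ with any $3/8<a<3/4$.

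## 4. Extension to Arbitrary Tucker Rank

We now show that the step size $n/m$ also destabilizes spurious fixed points at higher rank. We replace (3.1) by

$$m\ge Ln^{d/2},\qquad L\delta^2\le\eta\le1/2,\tag{4.1}$$

and allow any block size and any $N$. We work on the event of Lemma 3.1 for the single block of all measurements.

Let $X^*$ have Tucker rank at most $(r,\dots,r)$, and let $\mathcal H$ be the HOSVD operator. Consider a spurious fixed point

$$X=\mathcal H(Y)\ne X^*,\qquad Y=X+\eta R,\qquad R=H\Delta,\qquad \Delta=X^*-X.$$

We call it *nondegenerate* if the truncation is not nearly tied, in the sense that

$$\sigma_r(Y^{(k)})^2-\sigma_{r+1}(Y^{(k)})^2\ge\eta^2|\Delta|^2/L\qquad(k\le d).\tag{4.2}$$

By scaling, assume $|\Delta|=1$. Matrices with subscript $k$ act on mode $k$. Let $P_k$ be the HOSVD projections and $P=P_1\cdots P_d$, so that $PX=X$ and $PR=0$. Put $W=E\Delta$ and $\nu=|W|^2/n$. Lemma 3.1 gives

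$$W^{(k)}W^{(k)\top}=\nu I+O(1/L),\qquad R^{(k)}R^{(k)\top}=\nu I+\Delta^{(k)}\Delta^{(k)\top}+O(1/L).\tag{4.3}$$

**Lemma 4.1.** *There are a mode $k$ and unit vectors $u\in\operatorname{ran}P_k$ and $w\in\ker P_k$ such that*

$$|u^\top X^{(k)}|^2\le C\eta/L,\qquad |w^\top R^{(k)}|^2-|u^\top R^{(k)}|^2\ge c.$$

*Proof.* Since $|P\Delta|=|PW|=O(\delta)$, some mode satisfies $|(I-P_k)\Delta|\ge c$. Identify tensors with their unfoldings in this mode. The matrix $(I-P_k)\Delta$ has rank at most $r$, so $|w^\top\Delta|\ge c$ for some unit $w\in\ker P_k$.

Let $Q$ be the Kronecker product of the other projections. Put $Z=X+R=X^*+W$ and

$$B=(1-\eta)ZQZ^\top+\eta(ZZ^\top-\nu I).$$

Then $(I-P_k)BP_k=\eta^{-1}(I-P_k)YY^\top P_k=0$, so $B$ commutes with $P_k$.

On the orthogonal complement of the column space of $X^*$, the quadratic form of $B$ is at most $C\delta^2+C\eta/L\le C\eta/L$. Thus at most $r$ eigenvalues exceed $C\eta/L$. By (4.3), $w^\top Bw\ge c\eta$, so one of them belongs to $\ker P_k$. Hence some unit $u\in\operatorname{ran}P_k$ satisfies

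$$C\eta/L\ge u^\top Bu=|u^\top X|^2+\eta(|u^\top R|^2-\nu).$$

By (4.3), $|u^\top R|^2-\nu\ge-C/L$ and $|w^\top R|^2-\nu\ge c$. Both assertions follow. □

Consider the Euclidean space of tuples $\xi=(G,K_1,\dots,K_d)$ with $G=PG$ and $K_k=(I-P_k)K_kP_k$. Define linear maps $\Phi,\Psi$ and a symmetric operator $\Lambda$ by

$$\Phi\xi=G+\sum_k(K_k+K_k^\top)P_{-k}Y,\qquad \Psi\xi=G+\sum_k(K_k+K_k^\top)Y,$$

$$\langle\xi,\Lambda\xi\rangle=|G|^2+\sum_k\big(|K_kY|^2-|K_k^\top Y|^2\big).$$

By (4.2), $\Lambda$ is positive definite.

**Lemma 4.2.** *We have $D\mathcal H(Y)=\Phi\Lambda^{-1}\Psi^\top$. The matrix $S=\Lambda^{-1/2}\Psi^\top\Phi\Lambda^{-1/2}$ is symmetric and has an eigenvalue at least $1+c\eta L$.*

*Proof.* Perturb $Y$ by $\dot Y$ and write $\dot P_k=K_k+K_k^\top$. With $B_k=Y^{(k)}Y^{(k)\top}$, differentiation of $(I-P_k)B_kP_k=0$ gives

$$K_kB_k-B_kK_k=(I-P_k)\dot B_kP_k.$$

Together with $G=P\dot Y$, this is the system $\Lambda\xi=\Psi^\top\dot Y$. The product rule then gives $D\mathcal H(Y)\dot Y=\Phi\xi$.

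The tensor $\Phi\xi$ is $\sum_kK_kX$ plus an element of $\operatorname{ran}P$. Also,

$$\Psi\xi-\Phi\xi=\eta\sum_k(K_k+K_k^\top)(I-P_{-k})R.$$

It follows that

$$\langle\Psi\xi,\Phi\xi'\rangle=\langle\Phi\xi,\Phi\xi'\rangle+\eta\sum_{j\ne k}\langle R,K_kK_j'X\rangle,$$

which is symmetric in $\xi,\xi'$.

Let the only nonzero component of $\xi$ be $K_k=wu^\top$, with $k,u,w$ from Lemma 4.1. Then

$$\langle\Psi\xi,\Phi\xi\rangle\ge|u^\top X^{(k)}|^2,\qquad 0<\langle\xi,\Lambda\xi\rangle\le|u^\top X^{(k)}|^2-c\eta^2.$$

Since $|u^\top X^{(k)}|^2\le C\eta/L$, the quotient is at least $1+c\eta L$. □

**Theorem 4.1.** *Assume (4.1). With high probability, the following holds simultaneously for all $X^*$ of Tucker rank at most $(r,\dots,r)$ and all nondegenerate spurious fixed points $X$. The Jacobian $\mathcal J$ of the TIHT step at $X$ has spectral radius at least $1+\eta$. For independent uniform indices, the expected Jacobian of one outer loop of TSVRG is $\mathcal J^N$, and has spectral radius at least $(1+\eta)^N$.*

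*Proof.* We have $\mathcal J=D\mathcal H(Y)(I-\eta H)$. By Lemma 4.2, its nonzero eigenvalues are those of

$$(1-\eta)S-\eta\Lambda^{-1/2}\Psi^\top E\Phi\Lambda^{-1/2}.\tag{4.4}$$

Put $[\xi]^2=|G|^2+\sum_k(|K_kX|^2+\eta^2|K_k|^2)$. By (4.2), the $k$th summand in $\langle\xi,\Lambda\xi\rangle$ is at least $\eta^2|K_k|^2/L$. By (4.3), in which $\nu$ cancels, it is also at least $|K_kX|^2-C\eta^2|K_k|^2$. Therefore $[\xi]^2\le CL\langle\xi,\Lambda\xi\rangle$.

The tensor $T=\Phi\xi'$ has low rank, and $|T|\le C[\xi']$. Each $K_k+K_k^\top$ is traceless and has rank at most $2r$. Hence Lemma 3.1 and (2.1) give

$$\langle\Psi\xi,ET\rangle=\Big\langle G+\sum_kK_kX,ET\Big\rangle+\eta\sum_k\operatorname{tr}\big[(K_k+K_k^\top)\Gamma_k(R,ET)\big]=O\big([\xi][\xi']/L\big).$$

The second matrix in (4.4) thus has norm $O(\eta)$.

Kahan's theorem [11] states that the eigenvalues of a Hermitian $p\times p$ matrix and those of its perturbation by any matrix $B$ can be paired within distance $C\log(2p)\|B\|$. Here $p=O(n)$. The spectral radius of $\mathcal J$ is therefore at least

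$$(1-\eta)(1+c\eta L)-C\eta\log n\ge1+\eta.$$

Finally, the linearized inner loop is

$$\dot X_{t+1}=D\mathcal H(Y)\big[\dot X_t-\eta H_{l_t}(\dot X_t-\dot X_0)-\eta H\dot X_0\big].$$

Since $l_t$ is independent of $\dot X_t$, we obtain $\mathbb E\dot X_{t+1}=\mathcal J\,\mathbb E\dot X_t$. □

Theorem 4.1 requires no bound on the condition number of $X^*$.

## 5. Conclusion

The two versions of TSVRG do not escape the same local minima. At the minimizer constructed here, the HOSVD lowers the step size needed for escape from $\sqrt{n/m}$ to $n/m$, and both thresholds are sharp up to logarithmic factors. Between them, replacing the HOSVD by a best approximation turns exact recovery into permanent failure.

Recovery after the escape is proved for rank one, for blocks satisfying (3.1), and for starting points in $\Omega$. At higher rank we have proved only linear instability in the mean, under the gap condition (4.2). Recovery from almost every starting point, the logarithmic windows around the two thresholds, and the sequentially truncated HOSVD remain open.
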